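# The exact price of an unknown p-value in sequential permutation testing at vanishing significance levels

Claude

*Autonomous unpublished manuscript*

This report determines how close one sequential permutation test can come to the smallest possible expected number of permutations for all p-values at once, when the significance level and the error probabilities are both small.

Hecker, Ruczinski, Coull and Lange [1] proposed a sequential test of whether a permutation p-value $\theta$ lies below a level $p_1$. They proved that it is asymptotically optimal at every $\theta\in[0,1]$ as the error probability $\alpha$ tends to zero with $p_1$ fixed. In their application, however, $p_1=5\cdot10^{-8}$, so $\log(1/\alpha)$ is unlikely to be much larger than $\log(1/p_1)$. It is natural to ask whether any test remains nearly optimal when $p_1$ and $\alpha$ tend to zero together.

We show that such a test exists if and only if $\alpha$ is eventually smaller than every power of $p_1$. Otherwise, every test loses a constant factor at some $\theta$, and we determine this factor exactly. As a function of $\log\alpha/\log p_1$, it is a staircase of universal constants $1.152,\ 1.086,\dots$, with a spike at each positive integer. Its largest value is about $1.208$ and occurs at $\alpha=p_1$. We give explicit tests that approach these constants. They also minimize the mean cost of a null variant to second order. The test of [1] is strictly suboptimal for both criteria whenever $\log\alpha/\log p_1$ stays bounded.

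## Setting

Under $\mathbf P_\theta$, let $x_1,x_2,\dots$ be independent Bernoulli($\theta$) variables. The event $x_i=1$, called an *exceedance*, means that the $i$-th permuted statistic is at least the observed one. Put $S_n:=x_1+\dots+x_n$, and let $T_k$ be the time of the $k$-th exceedance. The hypotheses are
$$H_1:\ \theta\le p_1,\qquad\qquad H_2:\ \theta\ge p_2 .$$
We fix $\kappa>1$ and $t>0$, and set
$$p_1=p,\qquad p_2=\kappa p<\tfrac12,\qquad \alpha_1=\alpha,\qquad \alpha_2=t\alpha .$$
The example in [1] has $\kappa=1.2$. We abbreviate
$$a:=\log(1/\alpha),\qquad L:=\log(1/p),\qquad u:=\log(\theta/p).$$

A test $(N,\delta)$ consists of an almost surely finite stopping time $N\ge1$ and a decision $\delta\in\{1,2\}$. Independent randomization is allowed. Let $K$ be the class of tests with $\mathbf P_\theta[\delta=2]\le\alpha_1$ under $H_1$ and $\mathbf P_\theta[\delta=1]\le\alpha_2$ under $H_2$. Define
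$$V(\theta):=\inf_{K}\mathbf E_\theta[N],\qquad \mathcal R(N):=\sup_{\theta\in[0,1]}\frac{\mathbf E_\theta[N]}{V(\theta)},\qquad \mathcal R^*(p,\alpha):=\inf_K\mathcal R(N).$$
Thus $V(\theta)$ is the cost of the best valid test tuned to $\theta$, and $\mathcal R^*$ is the price of not knowing $\theta$. We also study $\int_0^1\mathbf E_\theta[N]\,d\theta$, the mean cost of a variant whose p-value is uniformly distributed.

Limits are taken along sequences $(p,\alpha)$ with $\alpha\to0$, and $\theta$ may vary along the sequence. For an integer $j\ge1$ and $b\in(0,\infty]$, a sequence has *type* $(j,b)$ if
$$\alpha/p^{j-1}\to0\quad\text{and}\quad\alpha/p^j\to b .$$
In this case $p\to0$ and $\alpha/p^k\to\infty$ for all $k>j$. A sequence has *type* $\infty$ if $\alpha/p^k\to0$ for all $k$, or equivalently if $a/L\to\infty$. Every sequence has a subsequence of one of these types. The setting of [1] has type $\infty$.

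## Sequential testing at vanishing levels: Objects and results

For fixed hypotheses, asymptotically optimal composite tests were developed by Lorden (see [2]), Pavlov [3] and Tartakovsky [4]. Agrawal, Ram and Ramdas [5] give very general versions. When alternatives approach the null hypothesis, there is an additional iterated-logarithm cost [5, 6]. The loss studied here has a different source, since it occurs at alternatives with $\theta/p\to\infty$.

For Monte Carlo tests without an indifference zone, Gandy [7, Section 3.2] compared the expected run time of his algorithm with Wald's lower bound and asked for a suitable optimality criterion. We know of no earlier evaluation of $\mathcal R^*$. Our tests combine two known devices: stopping at an exceedance, due to Besag and Clifford [8], and error spending [7, 9]. Spending rules for a given alternative were optimized numerically in [10].

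**The tests.** Let $\xi_1,\xi_2,\dots$ be independent uniform variables on $(0,1)$, and let $U_k$ be the value of
$$\mathbf P_p[T_k<n]+\xi_k\mathbf P_p[T_k=n]$$
at $n=T_k$. Put $U_k:=1$ if $T_k=\infty$. Under $\mathbf P_p$, the variable $U_k$ is uniform. A sequence $w=(w_k)_{k\ge1}$ is a *spending sequence* if $\sum_k w_k\le1$ and $\inf_k k^2w_k>0$. For integers $s\ge0$, let
$$n_s:=\min\Big\{n\ \Big|\ \mathbf P_{p_2}[S_n\le s]\le\frac{\alpha_2}{(s+1)(s+2)}\Big\}.$$
Introduce
$$\tau_1:=\min\{T_k\mid U_k\le w_k\alpha\},\qquad \tau_2:=\min\{n\mid n\ge n_{S_n}\}.$$
The test stops at $N_w:=\min(\tau_1,\tau_2)$ and decides $\delta_w=2$ exactly when $\tau_1\le\tau_2$.

**The constants.** Let $F_k$ be the distribution function of the Gamma law with shape $k$ and scale $1$, and let $\ell_k(s):=\min\{n\ge k\mid\binom nk\ge s\}$. For $v\in[0,1]$, define
$$g_{k,b}(y,v):=\begin{cases}F_k(v^{1/k}y)&\text{if } b=\infty,\ y\in(0,\infty),\\[2pt] \displaystyle\int_0^{vb}y^k(1-y)^{\ell_k(s)-k}\,ds&\text{if } 0\le b<\infty,\ y\in(0,1],\end{cases}$$
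with $0^0=1$. The integral is the $\mathbf P_y$-probability of the $vb$ shortest binary words that end with their $k$-th one, interpolated linearly. Set
$$r_k(v,b):=\sup_y\frac{k+1-g_{k,b}(y,v)}{k+1-g_{k,b}(y,1)},\qquad v_k(R,b):=\min\{v\in[0,1]\mid r_k(v,b)\le R\}.$$
Let $R_j(b)$ be the solution $R>1$ of
$$v_j(R,b)+\sum_{k>j}v_k(R,\infty)=1, \tag{1}$$
which exists and is unique by Lemma 1. Write $R_j:=R_j(\infty)$. These numbers do not depend on $\kappa$ or $t$.

Finally, let $\rho$ be the Kullback–Leibler divergence between Bernoulli laws, and put
$$H(\theta):=\max\big[\rho(\theta,p_1)1_{\{\theta>p_1\}},\ \rho(\theta,p_2)1_{\{\theta<p_2\}}\big].$$

**Theorem.** *1.) Along a sequence of type $(j,b)$,*
$$\mathcal R^*(p,\alpha)\to R_j(b)>1 .$$
*Along a sequence of type $\infty$, we have $\mathcal R(N_w)\to1$ for every spending sequence $w$. Hence $\mathcal R^*\to1$ if and only if $\log\alpha/\log p\to\infty$.*

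*2.) For type $(j,b)$, let $v_k$, $k\ge j$, be the terms of (1) at its solution, and let $v_k:=0$ for $k<j$. If $0<\eta<1$ and $w_k=(1-\eta)v_k+\frac{\eta}{k(k+1)}$, then*
$$\limsup\mathcal R(N_w)\le R_j(b)+\eta .$$
*Conversely, any tests in $K$ with $\mathcal R(N)\to R_j(b)$ satisfy*
$$\alpha^{-1}\,\mathbf P_p[\delta=2,\ S_N=k]\to v_k\quad\text{for every }k .$$

*3.) We have $R_{j+1}<R_j<R_j(1)$ and $R_{j+1}\le R_j(b)\le R_j(1)$. Moreover,*
$$\lim_{\alpha\to0}\ \sup_p\ \mathcal R^*(p,\alpha)=R_1(1),\qquad\qquad R_j-1\sim\frac{\log j}{\sqrt{2\pi j^3}}\quad(j\to\infty).$$

*4.) For every spending sequence $w$, both $\int_0^1\mathbf E_\theta[N_w]\,d\theta$ and $\int_0^1V(\theta)\,d\theta$ equal*
$$a\int_0^1\frac{d\theta}{H(\theta)}+\int_0^L\Big(\Big\lceil\frac au\Big\rceil-\frac au\Big)du+o(a+L). \tag{2}$$
*Thus (2) is the minimal mean cost in $K$. If $p\to0$, it is asymptotic to $L+a\log\min(a,L)$.*

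*5.) Let $\tilde N$ be the stopping time of [1], and suppose that $a/L\to m\in[0,\infty)$. With the convention $1/0=\infty$,*
$$\liminf\mathcal R(\tilde N)\ \ge\ 1+\max\Big[\frac1{2m},\frac1{\lfloor m\rfloor+1}\Big]\ >\ \limsup\mathcal R^* .$$
*The ratio of the mean cost of $\tilde N$ to the minimal mean cost has lower limit at least $1+\frac1{2m}$.*

**Remark 1.** When $\theta/p$ is of order $\alpha^{-1/k}$, a good test sees either $k$ or $k+1$ exceedances. Stopping at the $k$-th with non-vanishing probability uses a fixed fraction of $\alpha$. A test tuned to $\theta$ can spend almost all of $\alpha$ on this one value of $k$, whereas a single test must divide it among all values. Equation (1) gives the best division.

**Remark 2.** Solving (1) numerically gives $R_1\approx1.152$, $R_2\approx1.086$ and $R_1(1)\approx1.208$. For $R_1$, the weights $v_1,\dots,v_6$ are approximately $0.597,\ 0.275,\ 0.098,\ 0.025,\ 0.004,\ 0.0002$, and all later weights vanish. For $\alpha=p^m$ with $1<m<2$, the best factor is $R_2$, while that of [1] is at least $3/2$. The proofs do not use the decimal values. All statements are limits, and we do not claim rates of convergence.

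## Proof of the Theorem

Lemmas 2 and 3 are versions of the classical first-order estimates (compare [3, 4, 11]) that hold uniformly in $p$. Lemmas 4 and 5 cover the range in which only boundedly many exceedances are needed. Positive constants $c,C$ may depend on $\kappa,t,w$ and an auxiliary $\epsilon$, but never on $p,\alpha,\theta$. We repeatedly use Wald's identity
$$\theta\,\mathbf E_\theta[N]=\mathbf E_\theta[S_N].$$

**Lemma 1.** *The function $r_k(\cdot,b)$ is continuous and nonincreasing, and*
$$r_k(v,b)\le r_k(v,1)=1+\frac{1-v}k,\qquad r_k((1-\eta)v,b)\le r_k(v,b)+\eta. \tag{3}$$
*The left side of (1) is continuous on $(1,\infty)$ and strictly decreasing where positive. Equation (1) has a unique solution, which lies in $(1,1+1/j)$.*

*Proof.* The function $g_{k,b}(y,\cdot)$ takes values in $[0,1]$, vanishes at $0$, and is continuous, nondecreasing and concave. For $b=\infty$, concavity holds because its derivative is $y^k\exp(-v^{1/k}y)/k!$. Hence $g_{k,b}(y,\lambda v)\ge\lambda g_{k,b}(y,v)$ for $\lambda\in[0,1]$. Together with $g_{k,1}(y,v)=vy^k$, this gives (3).

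As a supremum of continuous convex functions, $r_k(\cdot,b)$ is convex and lower semicontinuous on $[0,1]$, and therefore continuous. It is nonincreasing, and $r_k(1,b)=1$. If $b>0$, it exceeds $1$ on $[0,1)$, so by convexity it is strictly decreasing.

Thus, for $b>0$, the function $v_k(\cdot,b)$ is continuous on $[1,\infty)$ and strictly decreasing while positive. It equals $1$ at $R=1$ and vanishes for $R\ge1+1/k$. The sum in (1) is therefore locally finite on $(1,\infty)$, tends to infinity as $R\downarrow1$, and vanishes at $1+1/j$. $\square$

We record some elementary estimates. Let $\theta^*\in(p_1,p_2)$ solve $\rho(\theta^*,p_1)=\rho(\theta^*,p_2)$. The inequalities
$$\frac{(x-z)^2}{2\max(x,z)}\le\rho(x,z)\le\frac{(x-z)^2}{z(1-z)} \tag{4}$$
show that $H\ge cp$ on $[0,1]$, and that $\theta^*$ has distance at least $cp$ from both $p_1$ and $p_2$. For $\theta\le\theta^*$, we have $H(\theta)=\rho(\theta,p_2)\le2\kappa p$.

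For $\theta\ge p$, put
$$J(\theta):=\frac{\rho(\theta,p)}\theta=u+\frac{1-\theta}\theta\log\frac{1-\theta}{1-p}.$$
Then
$$u-1\le J(\theta)\le u,\qquad J'(\theta)=\theta^{-2}\log\frac{1-p}{1-\theta}\ge0. \tag{5}$$
For $\theta\ge\theta^*$, it follows that $H(\theta)/\theta=J(\theta)\ge J(\theta^*)\ge c$.

**Lemma 2.** *Let $w$ be a spending sequence. Then $(N_w,\delta_w)\in K$. For every sufficiently small $\epsilon>0$, there are $c,C$ such that, for $\theta\ge\theta^*$,*
$$\mathbf P_\theta[S_{N_w}>k]\le e^{-ck}\quad\text{for all }k\ge\frac{a+C}{J(\theta)-\epsilon}, \tag{6}$$
$$\theta\,\mathbf E_\theta[N_w]\le\frac{a+C}{J(\theta)-\epsilon}+C. \tag{7}$$
*If $\limsup u/a\le0$, where $\theta=0$ is allowed, then $\mathbf E_\theta[N_w]\le(1+o(1))\,a/H(\theta)$.*

*Proof.* For $\theta\le p$, stochastic monotonicity gives $\mathbf P_\theta[\tau_1<\infty]\le\sum_kw_k\alpha\le\alpha$. If $\tau_2<\infty$, then $S_{n_s}\le s$ for some $s$. For $\theta\ge p_2$, this has probability at most $\sum_{s\ge0}\alpha_2/((s+1)(s+2))=\alpha_2$. Finiteness of $N_w$ follows from the tail bounds below, which for any given $\alpha$ hold for all large $k$ and $n$.

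Let $\theta\ge\theta^*$ and $\theta':=(1-\gamma)\theta$. For small $\gamma$, we have $\theta'>p$. Since $-s^{-1}\log(1-s)$ is increasing, (5) gives
$$J(\theta)-J(\theta')\le\int_{\theta'}^{\theta}\frac{-\log(1-s)}{s^2}\,ds\le\int_{1-\gamma}^1\frac{-\log(1-s)}{s^2}\,ds .$$
Choose $\gamma$ so that the right side is at most $\epsilon/2$. Choose $C$ so that $\log(1/w_k)\le C+\epsilon k/2$ for all $k$. For $k$ as in (6), the Chernoff bound for sums of geometric variables gives
$$\mathbf P_p[T_k\le k/\theta']\le e^{-kJ(\theta')}\le w_k\alpha .$$
Hence $T_k\le k/\theta'$ implies $U_k\le w_k\alpha$, and so $S_{N_w}\le k$. The Chernoff bound for the other tail and (4) yield
$$\mathbf P_\theta[S_{N_w}>k]\le\mathbf P_\theta[T_k>k/\theta']\le e^{-k\rho(\theta',\theta)/\theta'}\le e^{-k\gamma^2/2}.$$
This proves (6), and summation gives (7). Since $c\le J(\theta)\le u$ and $\epsilon$ is arbitrary, the last assertion follows for $\theta\ge\theta^*$.

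Now let $\theta\le\theta^*$ and $\theta':=\theta+\gamma p$. Since $-\partial_s\rho(s,p_2)\le\log(2\kappa p/s)$, a small $\gamma$ ensures that $\theta'<p_2$ and
$$\rho(\theta',p_2)\ge H(\theta)-\gamma p\,\big(1+\log(2\kappa/\gamma)\big)\ge(1-\epsilon)H(\theta).$$
Let $n\ge a/((1-2\epsilon)H(\theta))$. Then $np\ge a/(2\kappa)$. For small $\alpha$, uniformly in $p,\theta,n$, we get
$$n\rho(\theta',p_2)\ge a+c\,np\ge\log(1/\alpha_2)+2\log(n\theta'+2).$$
By the Chernoff bound, $n\ge n_s$ for all $s\le n\theta'$. Therefore
$$\mathbf P_\theta[N_w>n]\le\mathbf P_\theta[S_n>n\theta']\le e^{-n\gamma^2p/(2\kappa)}.$$
Summing gives $\mathbf E_\theta[N_w]\le a/((1-2\epsilon)H(\theta))+C/p$. Since $1/p\le2\kappa/H(\theta)$, the proof is complete. $\square$

**Lemma 3.** *Uniformly in $p$ and $\theta\in[0,1]$, we have $V(\theta)\ge(1-o(1))\,a/H(\theta)$. For $\theta\notin(p_1,p_2)$, we have $V(\theta)\ge(a-C)/H(\theta)$.*

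*Proof.* For $\theta\ge p_2$ and a test in $K$, Wald's inequality [11] gives
$$\rho(\theta,p)\,\mathbf E_\theta[N]\ge\rho\big(\mathbf P_\theta[\delta=2],\mathbf P_p[\delta=2]\big)\ge(1-\alpha_2)a-\log2 .$$
The case $\theta\le p_1$ follows by exchanging the hypotheses.

For $\theta\in(p_1,p_2)$, let $Z^i_n$ be the log-likelihood ratio of $\theta$ against $p_i$. Its increments have mean at most $H(\theta)$ and variance at most $Cp$. By a change of measure,
$$\mathbf P_\theta[\delta\ne i,\ Z^i_N\le(1-\epsilon)a]\le\alpha_ie^{(1-\epsilon)a}\le Ce^{-\epsilon a}.$$
With $\nu:=(1-2\epsilon)a/H(\theta)$, Kolmogorov's inequality gives
$$\mathbf P_\theta\Big[\max_{n\le\nu}Z^i_n>(1-\epsilon)a\Big]\le\frac{Cp\nu}{\epsilon^2a^2}\le\frac Ca .$$
Hence $\mathbf P_\theta[N\le\nu]\to0$, uniformly in $p$, $\theta$ and the test. $\square$

Define $\Pi_k(\theta,s):=\mathbf P_\theta[U_k\le s]$ for $k\ge1$, and $\Pi_0:=0$. For $\theta>p$, the likelihood ratio of $\mathbf P_\theta$ against $\mathbf P_p$ is
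$$\Lambda_n=\Big(\frac\theta p\Big)^{S_n}\Big(\frac{1-\theta}{1-p}\Big)^{n-S_n}\le\Big(\frac\theta p\Big)^{S_n}. \tag{8}$$
In particular, $\Lambda_{T_k}$ is a nonincreasing function of $T_k$. By the Neyman–Pearson lemma, $\Pi_k(\theta,s)$ is the largest power at $\theta$ of a test of $\mathbf P_p$ with size $s$ based on $T_k$. It is therefore concave in $s$.

**Lemma 4.** *Fix $k\ge1$ and $v\in(0,1]$. Suppose that $\alpha/p^k\to b$ and $\theta>p$.*

*(i) If $b=\infty$ and $(k!\,\alpha)^{1/k}\,\theta/p\to y\in[0,\infty]$, then $\Pi_k(\theta,v\alpha)\to F_k(v^{1/k}y)$.*

*(ii) If $b<\infty$ and $\theta\to y\in[0,1]$, then $\Pi_k(\theta,v\alpha)\to g_{k,b}(y,v)$, where $g_{k,b}(0,v):=0$.*

*Proof.* If $b=0$, then (8) gives $\Pi_k(\theta,v\alpha)\le\alpha/p^k\to0$. Let $b>0$, so that $p\to0$. We use
$$\binom nkp^k(1-p)^n\le\mathbf P_p[T_k\le n]\le\binom nkp^k .$$

(i) Put $\nu:=(k!\,v\alpha)^{1/k}/p$. Then $\nu\to\infty$ and $\nu p\to0$. For every $\epsilon\in(0,1)$, eventually
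$$\{T_k\le(1-\epsilon)\nu\}\subset\{U_k\le v\alpha\}\subset\{T_k\le(1+\epsilon)\nu\}.$$
Also $\theta\nu\to v^{1/k}y$. If $y<\infty$, then $\theta\to0$ and $\theta T_k$ converges in law to $F_k$. If $y=\infty$, apply Markov's inequality with $\mathbf E_\theta[\theta T_k]=k$.

(ii) Fix $n$ with $\binom nk>b$. Eventually $\{U_k\le v\alpha\}\subset\{T_k\le n\}$. Each of the $\binom nk$ words in the latter event has $\mathbf P_p$-probability $(1+o(1))p^k$. Hence $\{U_k\le v\alpha\}$ consists of the $vb+o(1)$ shortest words, counted with their randomization probabilities. A word of length $\ell$ has $\mathbf P_\theta$-probability tending to $y^k(1-y)^{\ell-k}$. $\square$

**Lemma 5.** *(i) Let $w$ be a spending sequence, and fix $k\ge0$. If $\alpha(\theta/p)^{k+1}\to\infty$, then*
$$\theta\,\mathbf E_\theta[N_w]\le k+1-\Pi_k(\theta,w_k\alpha)+o(1).$$

*(ii) Fix $k\ge1$, and suppose that*
$$\alpha(\theta/p)^{k-1}\to0,\qquad\alpha(\theta/p)^{k+1}\to\infty. \tag{9}$$
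*Then, uniformly over tests in $K$, with $s_k:=\mathbf P_p[\delta=2,\ S_N=k]$,*
$$\theta\,\mathbf E_\theta[N]\ge k+1-\Pi_k(\theta,s_k)-o(1).$$

*(iii) Under (9), $\theta V(\theta)=k+1-\Pi_k(\theta,\alpha)+o(1)$.*

*Proof.* In all three parts $\theta/p\to\infty$, so eventually $\theta\ge p_2$.

(i) We have $\mathbf E_\theta[S_{N_w}]=\sum_{i\ge0}\mathbf P_\theta[S_{N_w}>i]$, and the $i$-th term is at most $1-\Pi_i(\theta,w_i\alpha)$. For each $i>k$, this bound tends to zero by Lemma 4(i) with $y=\infty$. By (5), eventually $J(\theta)\ge a/(k+1)-1$. So (6) gives a summable bound for all terms beyond a fixed index, and dominated convergence applies.

(ii) Let $B:=\{\delta=2,\ S_N=k\}$. On $B$, we have $N\ge T_k$ and $\Lambda_N\le\Lambda_{T_k}$. The function $\varphi(T_k):=\mathbf P_p[B\mid T_k]$ is a test of size $s_k$ based on $T_k$. Therefore
$$\mathbf P_\theta[B]=\mathbf E_p[\Lambda_N1_B]\le\mathbf E_p[\Lambda_{T_k}\varphi(T_k)]=\mathbf E_\theta[\varphi(T_k)]\le\Pi_k(\theta,s_k).$$
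By (8) and (9),
$$\mathbf P_\theta[\delta=1]+\mathbf P_\theta[\delta=2,\ S_N<k]\le\alpha_2+\alpha(\theta/p)^{k-1}\to0 .$$
Outside these two events, $S_N\ge k+1-1_B$. Taking expectations proves (ii).

(iii) The lower bound follows from (ii), since $s_k\le\alpha$. For the upper bound, apply (i) to a spending sequence with $w_k=1-\eta$. By concavity, $\Pi_k(\theta,(1-\eta)\alpha)\ge\Pi_k(\theta,\alpha)-\eta$. Now let $\eta\to0$. $\square$

*Proof of the Theorem.* We prove 1.) and 2.) together. Write $b_k:=\lim\alpha/p^k$.

*Upper bound.* For type $(j,b)$, take $w$ as in 2.). By (3) and $r_k(\cdot,0)=1$,
$$\sup_kr_k(w_k,b_k)\le R_j(b)+\eta .$$
For type $\infty$, this supremum equals $1$ for every $w$. It therefore suffices to show that, however $\theta$ varies along the sequence,
$$\limsup\frac{\mathbf E_\theta[N_w]}{V(\theta)}\le\sup_kr_k(w_k,b_k).$$

We may pass to a subsequence on which $u/a\to\lambda\in[-\infty,\infty]$. If $\lambda\le0$, the quotient tends to $1$ by Lemmas 2 and 3. If $\lambda>0$, then (9) holds with $k=\max(1,\lfloor1/\lambda\rfloor)$, and Lemma 5 gives
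$$\frac{\mathbf E_\theta[N_w]}{V(\theta)}\le\frac{k+1-\Pi_k(\theta,w_k\alpha)}{k+1-\Pi_k(\theta,\alpha)}+o(1).$$
Lemma 4 applies along a further subsequence. The limit of the right side is $1$ if $y\in\{0,\infty\}$, and it is at most $r_k(w_k,b_k)$ otherwise.

*Lower bound.* Let the type be $(j,b)$, and take tests in $K$ with $\mathcal R(N)\to R<\infty$ along a subsequence. Since $\sum_{k\ge0}s_k\le\alpha$, a diagonal argument gives a further subsequence on which $s_k/\alpha\to\sigma_k$ for all $k$, with $\sum_k\sigma_k\le1$.

Fix $k\ge j$ and $y$ in the domain of $g_{k,b_k}$. Take $\theta=yp/(k!\,\alpha)^{1/k}$ if $b_k=\infty$, and $\theta=y$ otherwise. Eventually $\theta\le1$. Moreover, $\alpha(\theta/p)^k$ has a positive finite limit, so (9) holds. Lemmas 4 and 5, together with monotonicity of $\Pi_k(\theta,\cdot)$ and continuity of $g_{k,b_k}(y,\cdot)$, give
$$R\ge\frac{k+1-g_{k,b_k}(y,\sigma_k)}{k+1-g_{k,b_k}(y,1)}.$$
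As $y$ is arbitrary, $\sigma_k\ge v_k(R,b_k)$. Hence
$$\sum_{k\ge j}v_k(R,b_k)\le\sum_{k\ge0}\sigma_k\le1,$$
and Lemma 1 gives $R\ge R_j(b)$.

If $R=R_j(b)$, the left side equals $1$, which forces $\sigma_k=v_k$ for every $k$. This holds for all subsequential limits, so 2.) follows. Letting $\eta\to0$ in the upper bound gives the limit in 1.). The equivalence in 1.) follows because every sequence has a subsequence with a type.

3.) By (3), $0\le v_j(R,b)\le v_j(R,1)$, which gives $R_{j+1}\le R_j(b)\le R_j(1)$. Since $r_j(0,\infty)=1+1/j>R_{j+1}$, we have $v_j(R_{j+1},\infty)>0$, and so $R_j>R_{j+1}$.

For $0<v<1$, the quotient defining $r_j(v,\infty)$ tends to $1$ as $y\to0$ or $y\to\infty$. Its supremum is thus attained at some $y$ with $F_j(y)<1$, and
$$r_j(v,\infty)\le\frac{j+1-vF_j(y)}{j+1-F_j(y)}<r_j(v,1).$$
Consequently $v_j(R,\infty)<v_j(R,1)$ for $1<R<1+1/j$, and $R_j<R_j(1)$.

Next, $v_j(R,1)=\max(0,1-j(R-1))\le v_1(R,1)$, so $R_j(1)\le R_1(1)$. By 1.), every subsequential limit of $\mathcal R^*$ is at most $R_1(1)$. The choice $p=\alpha$ attains this value.

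For the asymptotics of $R_j$, put $D_k(v):=\sup_y[F_k(y)-F_k(v^{1/k}y)]$. Then
$$\frac{D_k(v)}{k+1}\le r_k(v,\infty)-1\le\frac{D_k(v)}k .$$
If $G$ has distribution $F_k$, then $\sqrt k\log(G/k)$ has density
$$\frac{k^{k-1/2}e^{-k}}{\Gamma(k)}\exp\Big(-k\big(e^{z/\sqrt k}-1-z/\sqrt k\big)\Big).$$
By Stirling's formula, this density is at most $1/\sqrt{2\pi}$ and converges locally uniformly to the standard normal density. The number $D_k(v)$ is the largest mass it gives to an interval of length $\log(1/v)/\sqrt k$.

The weights $j/(k(k+1))$, $k\ge j$, sum to $1$. Hence, for $j\ge3$,
$$R_j-1\le\sup_{k\ge j}\frac{\log(k(k+1)/j)}{\sqrt{2\pi k^3}}=\frac{\log(j+1)}{\sqrt{2\pi j^3}}.$$
Conversely, by (1), some $k\in[j,\,j+j/\log j]$ has $v_k(R_j,\infty)\le(\log j)/j$. For this $k$,
$$R_j-1\ge\frac{D_k((\log j)/j)}{k+1}=(1+o(1))\frac{\log j}{\sqrt{2\pi j^3}}.$$

4.) Define
$$M(\theta):=\frac a{H(\theta)}+\frac1\theta\Big(\Big\lceil\frac au\Big\rceil-\frac au\Big)1_{\{\theta>p\}},$$
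and let $f(\theta)$ be either $V(\theta)$ or $\mathbf E_\theta[N_w]$. Since $d\theta=\theta\,du$, it suffices to show that $\int_0^1|f-M|\,d\theta=o(a+L)$. We may assume that $a/(a+L)\to\mu\in[0,1]$. Fix a large number $A$, and split $[0,1]$ into three ranges, some of which may be empty.

*The range $u\le A$.* Lemmas 2 and 3 give $f=(1+o(1))a/H$ uniformly. Since $H\ge cp$ and the range has length at most $e^Ap$, its contribution is at most $o(a)+A$.

*The range $A<u\le a/A$.* By (5), (7) and Lemma 3, both $\theta f$ and $\theta M$ equal $a/u+O(1+a/u^2)$, with constants independent of $A$. The contribution is $O(a/A)$.

*The range $u>a/A$.* Here $\theta f$ and $\theta M$ are at most $CA$. Substitute $u=z(a+L)$ with $z\in(0,1)$. Fix $z$ such that $\mu/z$ is not a positive integer, and put $k:=\lfloor\mu/z\rfloor$. Along those terms of the sequence for which this $u$ lies in the range,
$$\alpha(\theta/p)^k\to0,\qquad\alpha(\theta/p)^{k+1}\to\infty,\qquad\theta M(\theta)\to k+1 .$$
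By (8), every test in $K$ satisfies $\mathbf P_\theta[S_N\le k]\le\alpha_2+\alpha(\theta/p)^k\to0$. Together with Lemma 5(i), this gives $\theta f(\theta)\to k+1$. By dominated convergence in $z$, the contribution is $o(a+L)$.

Letting $A\to\infty$ proves (2). If $p\to0$, then (5) and $H\ge cp$ give $\int_0^1d\theta/H=\log L+O(1)$. The second integral in (2) is $O(a)$ if $L\le a$, and it is $L-a\log(L/a)+O(a)$ if $L>a$. In both cases, (2) equals $L+a\log\min(a,L)+O(a)+o(L)$.

5.) The test of [1] can decide $\delta=2$ at time $n$ with $S_n=k$ only if
$$\pi_n\ge\alpha^{-1}\sup_{q\le p}q^k(1-q)^{n-k},\qquad\text{where }\ \pi_n=\frac{\Gamma(k+\frac12)\,\Gamma(n-k+\frac12)}{\pi\,n!}.$$
Here $\pi_n$ is the product of the predictive probabilities used in [1], which is the Krichevsky–Trofimov mixture [12]. Stirling's bounds $\Gamma(i+\frac12)\le\sqrt{2\pi}\,(i/e)^i$ and $n!\ge\sqrt{2\pi n}\,(n/e)^n$ give
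$$\pi_n\le n^{-1/2}(k/n)^k(1-k/n)^{n-k}.$$
So the decision $\delta=2$ requires $k>np$ and
$$k\log\frac k{np}\ge n\rho(k/n,p)\ge a+\tfrac12\log n .$$

Fix $A>1$, and let $\theta\ge p_2$. By the maximal inequality for the reverse martingale $S_n/n$, the event $\{S_n\le A\theta n\text{ for all }n\}$ has probability at least $1-1/A$. On this event, the decision $\delta=2$ implies $n\ge1/(A\theta)$ and $\log(k/(np))\le u+\log A$. Since $\log(1/\theta)=L-u$ and $\mathbf P_\theta[\delta=1]\le\alpha_2$ by [1], we obtain
$$\mathbf P_\theta\Big[S_{\tilde N}\ge\frac{a+L/2}{u+\log A}-\frac12\Big]\ge1-\frac1A-\alpha_2. \tag{10}$$

Apply Wald's identity, integrate over $u\in[\log\kappa,L]$, and then let $A\to\infty$. This gives
$$\int_0^1\mathbf E_\theta[\tilde N]\,d\theta\ge(1-o(1))\,(a+L/2)\log L .$$
By 4.), the ratio of the left side to $\int_0^1V\,d\theta$ has lower limit at least $1+1/(2m)$. This ratio is also a lower bound for $\mathcal R(\tilde N)$.

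Now put $j:=\lfloor m\rfloor+1$. Choose $z\in(m/j,1)$ so close to $m/j$ that $(m+\frac12)/z-\frac12>j$, which is possible because $j>m$. Take $u=zL$. Then $\alpha(\theta/p)^j\to\infty$, and Lemma 5(i) gives $\theta V(\theta)\le j+o(1)$. Since $S_{\tilde N}$ is an integer and $A$ is arbitrary, (10) gives $\liminf\theta\,\mathbf E_\theta[\tilde N]\ge j+1$. Hence $\liminf\mathcal R(\tilde N)\ge1+1/j$.

Finally, a subsequence with a type has either type $(j,\infty)$, or type $(j-1,b)$ with $j\ge2$. In the first case, $R_j<1+1/j$ by Lemma 1. In the second case, the left side of the equation for $R_{j-1}(1)$ equals $1/j<1$ at $R=1+1/j$, so $R_{j-1}(b)\le R_{j-1}(1)<1+1/j$. Thus $\limsup\mathcal R^*<1+1/j$. $\square$
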